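# A FULL NEWTON-STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR SEMIDEFINITE OPTIMIZATION WITH A SLICE RANK ITERATION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an infeasible interior-point algorithm with full Newton steps for semidefinite optimization (SDO) problems with $m$ linearly independent constraints on $n\times n$ matrices. Suppose that an optimal pair with zero duality gap exists and that a bound on its size is known. In exact real arithmetic, the algorithm finds an $\varepsilon$-optimal solution in $O(\sqrt r\,\log(2n/r)\,L)$ iterations. Here $r\le\min\{m,n\}$ is the slice rank of the tuple of constraint matrices, and $L$ is logarithmic in $n$, $1/\varepsilon$, the size bound and the norm of the constraints. Neither $r$ nor a decomposition attaining it is part of the input. The factor in front of $L$ is never of larger order than the known factors $\sqrt n$ and $\sqrt m\log(2mn)$, and it is $O(\log n)$ on families of problems for which both have order at least $\sqrt n$. Each Newton step solves one linear system of order $O(m+r^2)$.

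**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, infeasible interior-point method, slice rank, iteration bound.

## 1. Introduction

In semidefinite optimization (SDO) one is given linearly independent symmetric $n\times n$ matrices $A_1,\dots,A_m$, a symmetric matrix $C$ and a vector $b\in\mathbb R^m$. Write $\mathcal AX:=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty:=\sum_iy_iA_i$, where $\bullet$ is the trace inner product. The primal and dual problems are

$$
\text{(P)}\quad\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad
\text{(D)}\quad\max\{b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\}.
$$

By an optimal solution we mean a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$. A triple with $X,S\succeq0$ is $\varepsilon$-optimal if

$$
\max\{X\bullet S,\ \|b-\mathcal AX\|,\ \|C-\mathcal A^Ty-S\|_F\}\le\varepsilon .
$$

Infeasible interior-point methods (IIPMs) compute such a triple without a feasible starting point. Roos [13] introduced a full-step IIPM for linear optimization (LO), and Mansouri and Roos [9] carried it over to SDO. Roos [14] later removed the centering steps from his method. Pirhaji, Mansouri and Zangiabadi [12] did the same for SDO. If some optimal solution satisfies $X^*+S^*\preceq\zeta I$, their Theorem 4.11 gives the bound

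$$
15n\log\frac{\max\{n\zeta^2,\ \|b-\zeta\mathcal AI\|,\ \|C-\zeta I\|_F\}}{\varepsilon}
$$

on the number of full Nesterov–Todd (NT) steps.

Smaller factors than $n$ are known for other interior-point methods. Self-dual embeddings and related infeasible-start schemes attain $\sqrt n$ [4, 6, 11]. For $m<n$, the hybrid volumetric barrier gives $(mn)^{1/4}$ [1, 10]. Lee and Sidford [8] reached $\sqrt m$, up to logarithms, for LO. Recently, Song and Zhang [15] constructed a matrix version of their barrier with parameter $O(m\log^2(2mn))$. To our knowledge, the best factor available for general SDO problems from these explicit barriers is therefore $\min\{\sqrt n,\sqrt m\log(2mn)\}$.

The purpose of this paper is to replace both dimensions by the *slice rank* $r$ of $(A_1,\dots,A_m)$. This number is at most $\min\{m,n\}$, and it can stay bounded while $m$ and $n$ both grow. Under the hypothesis of [12, Thm. 4.11], and in exact real arithmetic, our algorithm needs

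$$
O\Big(\sqrt r\,\log\frac{2n}{r}\;L\Big)\ \text{ iterations},\qquad
L:=\log\Big(2n+\frac{\zeta(1+\zeta)(1+\|\mathcal A\|)}{\varepsilon}\Big).\tag{1.1}
$$

The factor in front of $L$ is always $O(\min\{\sqrt n,\sqrt m\log(2mn)\})$. It is polynomially smaller when $r\le n^{-c}\min\{m,n\}$ for a fixed $c>0$. When $r$ has order $n$, it only matches $\sqrt n$. As in [12], a main iteration consists of a fixed barrier update and one full step. The step is not an NT step, and its linear system has order $O(m+r^2)$. We bound the number of iterations and claim no improvement in total running time.

Several ingredients come from earlier work. One part of our barrier is the potential of Song and Zhang [15], regularized by a small multiple of the logarithmic barrier as in [1, 8]. The other part is the log-determinant of a Schur complement, a device familiar from the barrier for the spectral norm cone [10]. The two artificial scalars used for initialization follow Kojima, Mizuno and Yoshise [7]. Our preprocessing is inspired by the connection between slice rank and instability under scaling [2, 3, 5]. The contribution here is the bound (1.1). To obtain it, we uncover a hidden block structure of size $O(r)$ in $O(L)$ rounds, combine the two barriers along that structure, and update the barrier weight within the Newton step itself.

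Section 2 defines the slice rank and collects some inequalities. Section 3 constructs the perturbed problems, the search directions and the algorithm. Section 4 contains the analysis and ends with the main theorem. Section 5 concludes.

We write $\mathcal S^n$ for the space of symmetric $n\times n$ matrices, $\|\cdot\|_2$ for the spectral norm, $\otimes$ for the Kronecker product, and $|H|:=(H^2)^{1/2}$. A tuple $\mathcal T=(T_1,\dots,T_m)$ is identified with the map $X\mapsto(T_i\bullet X)_i$. Its operator norm, from the Frobenius to the Euclidean norm, is $\|\mathcal T\|$. This is at most $\|\mathcal T\|_F:=(\sum_i\|T_i\|_F^2)^{1/2}$.

## 2. Preliminaries

We use the following form of the definition of slice rank; see [2, 16].

**Definition 2.1.** The slice rank of a tuple $\mathcal T$ of $m$ real $n\times n$ matrices is the least value of $\operatorname{codim}\mathcal Z+\operatorname{codim}\mathcal U_1+\operatorname{codim}\mathcal U_2$ over all subspaces $\mathcal Z\subseteq\mathbb R^m$ and $\mathcal U_1,\mathcal U_2\subseteq\mathbb R^n$ such that

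$$
u_1^T\Big(\sum_iz_iT_i\Big)u_2=0\qquad\text{for all }z\in\mathcal Z,\ u_1\in\mathcal U_1,\ u_2\in\mathcal U_2 .
$$

Taking one subspace to be zero shows that the slice rank is at most $\min\{m,n\}$. For $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$, put $(P,Q)\cdot\mathcal T:=(\sum_jP_{ij}QT_jQ^T)_i$. These maps compose by matrix multiplication, preserve the slice rank when $P$ and $Q$ are invertible, and satisfy

$$
\|(P,Q)\cdot\mathcal T\|_F\le\|P\|_2\|Q\|_2^2\|\mathcal T\|_F.\tag{2.1}
$$

**Example 2.2.** Let $A_i=VV_i^T+V_iV^T+\sum_{j=1}^c\lambda_{ij}D_j$, with arbitrary $V,V_i\in\mathbb R^{n\times a}$, $D_j\in\mathcal S^n$ and $\lambda_{ij}\in\mathbb R$. The choice $\mathcal U_1=\mathcal U_2=\ker V^T$ and $\mathcal Z=\{z:\sum_iz_i\lambda_{ij}=0\text{ for all }j\}$ gives $r\le2a+c$. Already for $a=1$ there are $n$ linearly independent matrices of this form, and they may be dense and nonsingular. If $a$ and $c$ are fixed and $m\ge n$, the factor in (1.1) is $O(\log n)$, while the earlier general bounds give $\sqrt n$. Our algorithm sees only the $A_i$, and $C$ is unrestricted.

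For a symmetric matrix $Y$ and an integer $q\ge1$, define the seminorm $\|T\|_Y:=(\operatorname{Tr}(Y^{2q}T^2))^{1/2}$ on symmetric matrices.

**Lemma 2.3.** *Let $T,T'$ be symmetric, and let all exponents below be nonnegative integers.*

(i) $|\operatorname{Tr}(Y^jTY^{2q-j}T')|\le\|T\|_Y\|T'\|_Y$. *In particular,* $\|Y^jTY^{q-j}\|_F\le\|T\|_Y$.

(ii) *If $i+j+l=2q$, then* $|\operatorname{Tr}(Y^iTY^jTY^lT)|\le\|T\|_2\|T\|_Y^2$.

*Proof.* In an eigenbasis of $Y$ with eigenvalues $x_a$, the trace in (i) is $\sum_{a,b}x_a^jx_b^{2q-j}T_{ab}T'_{ab}$. Apply $|x_a|^j|x_b|^{2q-j}\le\frac j{2q}x_a^{2q}+(1-\frac j{2q})x_b^{2q}$ and the Cauchy–Schwarz inequality.

In (ii), a cyclic rotation makes $l$ the largest exponent, so that $i,j\le q$. The trace is then $\operatorname{Tr}\big(T\,(Y^jTY^{q-j})(Y^{q-i}TY^i)\big)$, and (i) bounds the last two factors. □

We also use the following classical fact [10, Appendix 1].

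**Lemma 2.4.** *If a symmetric trilinear form on a Euclidean space satisfies $|\tau[h,h,h]|\le c\|h\|^3$ for all $h$, then $|\tau[h_1,h_2,h_3]|\le c\|h_1\|\|h_2\|\|h_3\|$ for all $h_1,h_2,h_3$.*

## 3. Central path of perturbed problems

From now on, $(X^*,y^*,S^*)$ is an optimal solution with $X^*+S^*\preceq\zeta I$, where $\zeta>0$ is given. Strict feasibility is not required. Put

$$
\chi:=2^{27}n^2,\qquad\xi:=4n\chi\zeta,\qquad
\eta:=\chi^{-8}\min\Big\{1,\frac{\varepsilon}{\xi(1+\xi)(1+\|\mathcal A\|)}\Big\}.\tag{3.1}
$$

Then $\log(1/\eta)=O(L)$.

**Normalization.** We multiply $\mathcal A$ and $b$ on the left by $(\mathcal A\mathcal A^T)^{-1/2}$, project $C$ onto the orthogonal complement of the $A_i$, and divide $b$ and $C$ by $\xi$. This preserves the slice rank and divides $X^*$ and $S^*$ by $\xi$. We keep the same letters for the new data. The $A_i$ are now orthonormal, and $S^*=C-\mathcal A^Ty^*$ is an orthogonal decomposition. Hence

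$$
\operatorname{Tr}X^*,\ \operatorname{Tr}S^*,\ \|b\|,\ \|C\|_F,\ \|y^*\|\ \le\ \frac1{4\chi}.\tag{3.2}
$$

Undoing the normalization multiplies the three errors by at most $\xi^2$, $\xi\|\mathcal A\|$ and $\xi$, where $\|\mathcal A\|$ is the original norm. It therefore suffices to find a $\chi^8\eta$-optimal solution of the normalized problem.

**Reduction.** Set $\gamma:=\eta/\sqrt m$, $P:=I$, $Q:=I$ and $\mathcal T:=\mathcal A$. While $\|\mathcal T\|_F>\sqrt m\,\gamma^4$, perform the following *round*.

1. Form $\Sigma_1:=(T_i\bullet T_j)_{ij}$ and $\Sigma_2:=\sum_iT_i^2$. Both have trace $\|\mathcal T\|_F^2$.
2. Find the least $j$ such that the $j$ largest eigenvalues of one of these matrices add up to at least $\frac14\|\mathcal T\|_F^2$. Let $\Pi$ be the orthogonal projector onto the span of $j$ corresponding eigenvectors.
3. If that matrix is $\Sigma_1$, replace $P$ by $(I-\frac12\Pi)P$. Otherwise replace $Q$ by $(I-\frac12\Pi)Q$. Set $\mathcal T:=(P,Q)\cdot\mathcal A$.

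At the end, let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the spans of those right singular vectors of $P$ and $Q$, respectively, whose singular values are at least $\gamma$. Define

$$
\mathcal U:=\operatorname{range}\Pi_2,\qquad\mathcal E:=(\Pi_1,\Pi_2)\cdot\mathcal A,\qquad\tilde{\mathcal A}:=\mathcal A-\mathcal E .
$$

**Lemma 3.1.** *Suppose that $\|\mathcal A-\mathcal A'\|_F\le\eta^5$ for some tuple $\mathcal A'$ of slice rank at most $r$. Then there are at most $29\log_2(1/\gamma)$ rounds, $\|\mathcal E\|_F\le\eta$, and*

$$
\operatorname{codim}\mathcal U+\dim\operatorname{span}\{\Pi_2\tilde A_i\Pi_2:\ 1\le i\le m\}\le29r.\tag{3.3}
$$

*Proof.* A round decreases $\|\mathcal T\|_F^2$ by at least $\frac34\Pi\bullet\Sigma$, where $\Sigma$ is the selected matrix. It thus multiplies $\|\mathcal T\|_F^2$ by at most $13/16$. Since $(13/16)^7<1/4$ and $\|\mathcal A\|_F=\sqrt m$, the number of rounds is at most $\lceil28\log_2(1/\gamma)\rceil\le29\log_2(1/\gamma)$.

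We claim that $j\le r$ in every round. The tuple $\mathcal T':=(P,Q)\cdot\mathcal A'$ vanishes on some product $\mathcal Z\times\mathcal U_1\times\mathcal U_2$ of total codimension at most $r$. As $P$ and $Q$ are contractions,

$$
\|\mathcal T-\mathcal T'\|_F\le\eta^5\le\tfrac12\sqrt m\,\gamma^4\le\tfrac12\|\mathcal T\|_F .
$$

Write $\mathcal T$ as a three-way array in orthonormal bases adapted to the three subspaces. The entries with all indices inside these subspaces contribute at most $\frac14\|\mathcal T\|_F^2$ to the squared norm. Every other entry has an index in one of the orthogonal complements. Therefore

$$
\Pi_{\mathcal Z^\perp}\bullet\Sigma_1+\Pi_{\mathcal U_1^\perp}\bullet\Sigma_2+\Pi_{\mathcal U_2^\perp}\bullet\Sigma_2\ge\tfrac34\|\mathcal T\|_F^2,
$$

where each of the three orthogonal projectors has rank at most $r$. One term is at least $\frac14\|\mathcal T\|_F^2$, and Ky Fan's maximum principle gives the claim.

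Each round thus multiplies $\det P\det Q$ by at least $2^{-r}$, so finally $\det P\det Q\ge\gamma^{29r}$. All singular values of $P$ and $Q$ are at most $1$, so at most $29r$ of them are below $\gamma$. That is,

$$
\operatorname{rank}(I-\Pi_1)+\operatorname{rank}(I-\Pi_2)\le29r .
$$

Since $\Pi_2\tilde A_i\Pi_2=\sum_j(I-\Pi_1)_{ij}\Pi_2A_j\Pi_2$, this proves (3.3). Finally, $\mathcal E=(\Pi_1P^{-1},\Pi_2Q^{-1})\cdot\mathcal T$, and (2.1) gives $\|\mathcal E\|_F\le\gamma^{-3}\sqrt m\,\gamma^4=\eta$. □

In particular, $\frac12\|y\|\le\|\tilde{\mathcal A}^Ty\|_F\le2\|y\|$ for all $y$. If $\mathcal U=\{0\}$, we replace it by any line and keep $\tilde{\mathcal A}$, which preserves (3.3). After an orthogonal change of coordinates, $\mathcal U$ is spanned by the last $N\ge1$ coordinate vectors.

**The barrier.** Let $d:=n-N$, and let $[S]$ denote the trailing $N\times N$ block of $S$. Choose an orthonormal basis $B_1,\dots,B_k$ of the span of $I$, $[C]$ and the $[\tilde A_i]$. Let $\mathcal V$ be the space of all $S\in\mathcal S^n$ for which $[S]$ lies in this span. By (3.3),

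$$
d+k\le31r.\tag{3.4}
$$

Define

$$
\kappa:=\frac kN,\quad q:=\max\Big\{2,\Big\lceil\log_2\frac Nk\Big\rceil\Big\},\quad\alpha:=2^{19}q^2,\quad\vartheta:=d+2+40\alpha k,\quad\theta:=\frac1{20\sqrt\vartheta}.
$$

We always have $k\le N^2$, and $k<2^{1-q}N$ when $q>2$. Hence $q^2k\le4n^2$, which gives $n+\vartheta\le\chi$. Also $q\le n+1$.

For positive definite $Z\in\mathcal S^N$, $M\in\mathcal S^k$ and $S\in\mathcal S^n$, put

$$
\begin{aligned}
\Phi(Z,M)&:=\frac1q\operatorname{Tr}\Big[\Big(Z^{-1}\sum_{i,j}M_{ij}B_iZ^{-1}B_j\Big)^q\Big],\\
f(Z,M)&:=\Phi(Z,M)-\log\det M-\kappa\log\det Z,\\
F(S,M)&:=-\log\det S+\log\det[S]+\alpha f([S],M).
\end{aligned}\tag{3.5}
$$

Song and Zhang [15] obtain their barrier by minimizing a potential of the form $\Phi-\log\det M$ over the weight $M$. We keep $M$ as a variable. The gradient $\nabla_SF$ is always taken in the whole space $\mathcal S^n$.

**The perturbed problems.** Given an initial weight $M^0$, to be computed below, set

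$$
X^0:=-\nabla_SF(I,M^0),\quad r_p^0:=b-\tilde{\mathcal A}X^0,\quad R_d^0:=C-I,\quad\beta:=1-R_d^0\bullet X^0 .
$$

For $z=(y,\sigma,M)$ define

$$
S:=C-\tilde{\mathcal A}^Ty-\sigma R_d^0\in\mathcal V,\qquad\rho:=1-(r_p^0)^Ty .
$$

On the domain where $S,M\succ0$ and $\sigma,\rho>0$, let

$$
\Psi(z):=F(S,M)-\log\sigma-\log\rho,\qquad\ell(z):=\beta\sigma-b^Ty.\tag{3.6}
$$

For $\mu>0$, put $X:=-\mu\nabla_SF(S,M)$ and $\pi:=\mu/\rho$. The gradient of $\mu\Psi+\ell$ with respect to $(y,\sigma)$ is $e=(e_y,e_\sigma)$, where

$$
e_y=\tilde{\mathcal A}X+\pi r_p^0-b,\qquad e_\sigma=R_d^0\bullet X-\frac\mu\sigma+\beta.\tag{3.7}
$$

Our central path consists of stationary points of $\mu\Psi+\ell$. On it, the primal and dual residuals with respect to $\tilde{\mathcal A}$ are $\pi r_p^0$ and $\sigma R_d^0$. Thus the single perturbation parameter of [12] is split in two, and the equation $XS=\mu I$ becomes $X=-\mu\nabla_SF$. By construction, $e=0$ at $z^0:=(0,1,M^0)$ for $\mu=1$.

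### 3.1. Search directions

The algorithm follows two families of functions $\Psi+t\ell$ with $t\ge0$. The *main family* is (3.6), with $t=1/\mu$. The *auxiliary family* serves to compute $M^0$. Its variable is $z=M\succ0$, and

$$
\Psi(M):=F(I,M),\qquad\ell(M):=\Lambda\bullet M,\qquad\Lambda:=-\nabla_MF(I,I/k).
$$

For either family, let $\|h\|_z:=(\nabla^2\Psi(z)[h,h])^{1/2}$, with dual norm $\|\cdot\|_z^*$. We shall prove that the Hessian is positive definite at all iterates. The search direction and the proximity measure are defined by

$$
\nabla^2\Psi(z)\,\Delta z=-\nabla(\Psi+t\ell)(z),\qquad\delta(z,t):=\|\Delta z\|_z=\|\nabla(\Psi+t\ell)(z)\|_z^* .
$$

A *full step* replaces $z$ by $z+\Delta z$.

### 3.2. Algorithm

The input consists of $\mathcal A$, $b$, $C$, $\zeta$ and $\varepsilon$.

> **Algorithm: Full Newton-step IIPM for SDO**
>
> **Step 0 (Reduction).** Normalize the data, run the reduction, and form $F$.
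>
> **Step 1 (Initial weight).** Use the auxiliary family, starting from $M=I/k$ and $t=1$. While $t>\chi^{-2}$, replace $t$ by $(1-\theta)t$ and take one full step. Then set $t=0$ and take full steps until $\delta(M,0)\le1/\chi$. Call the result $M^0$.
>
> **Step 2 (Main iterations).** Use the main family, starting from $z=z^0$ and $\mu=1$. While $\mu>\eta$, replace $\mu$ by $(1-\theta)\mu$ and take one full step.
>
> **Step 3 (Output).** Keep $\mu$ fixed and take full steps until $\delta(z,1/\mu)\le\eta$. Return $(X,y,S)$, transformed back to the original data.

## 4. Analysis of Algorithm

We begin with the derivatives of $F$. Related estimates for the minimized potential appear in [15]. We need estimates that hold jointly in $(S,M)$ and away from the minimizing weight, so we prove them in full.

Fix $S,M\succ0$ and put $Z:=[S]$. Define

$$
\bar B_i:=\sum_j(M^{1/2})_{ij}Z^{-1/2}B_jZ^{-1/2},\qquad R:=\sum_i\bar B_i^2,
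$$

$$
\Gamma:=\big(\operatorname{Tr}(\bar B_iR^{q-1}\bar B_j)\big)_{ij},\qquad W:=R^q+\sum_i\bar B_iR^{q-1}\bar B_i .
$$

Then $\Gamma,W\succeq0$ and $\operatorname{Tr}W=2\operatorname{Tr}R^q=2\operatorname{Tr}\Gamma$. We call $(S,M)$ *subbalanced* if $\Gamma\preceq\frac76I$, and *balanced* if in addition $\Gamma\succeq\frac56I$. A direction $\Delta=(\Delta S,\Delta M)$ is *admissible* if the point is balanced and $\Delta S\in\mathcal V$, or if the point is subbalanced and $\Delta S=0$.

Primes will denote derivatives at $s=0$ along $(S,M)+s\Delta$. Put

$$
H:=Z^{-1/2}[\Delta S]Z^{-1/2},\qquad K:=M^{-1/2}\Delta M\,M^{-1/2}.
$$

Let $\bar B$ be the $kN\times N$ matrix obtained by stacking the $\bar B_i$, so that $\bar B^T\bar B=R$. Set

$$
Y:=\begin{pmatrix}0&\bar B\\\bar B^T&0\end{pmatrix},\qquad
G(s):=\operatorname{diag}\big((I+sK)^{1/2}\otimes(I+sH)^{-1/2},\ (I+sH)^{-1/2}\big).
$$

With $Y(s):=G(s)YG(s)$ and $E(s):=G(s)^2$, the value of $\Phi$ along the line is

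$$
\frac1{2q}\operatorname{Tr}\big[Y(s)^{2q}\big]=\frac1{2q}\operatorname{Tr}\big[(E(s)Y)^{2q}\big].\tag{4.1}
$$

Write $G_j$, $E_j$ and $Y_j$ for the $j$th derivatives at $0$. Thus $Y_1=G_1Y+YG_1=\frac12(E_1Y+YE_1)$. Finally, let

$$
v_i:=\|Y^iY_1Y^{q-1-i}\|_F^2,\qquad v:=\sum_{i=0}^{q-1}v_i,\qquad
\omega^2:=W\bullet H^2+2v+\|K\|_F^2+\kappa\|H\|_F^2 .
$$

Transposition shows that $v_i=v_{q-1-i}$.

**Lemma 4.1.** *For every direction,*

$$
f'=(\Gamma-I)\bullet K-(W+\kappa I)\bullet H,\qquad f''=\omega^2-\Gamma\bullet K^2,\qquad v\le q\|E_1\|_Y^2 .
$$

*Proof.* We have $Y^{2q}=\operatorname{diag}(\bar BR^{q-1}\bar B^T,R^q)$. The matrices $E(s)$ commute, so differentiating $\log E(s)$ gives

$$
E_1=\operatorname{diag}(K\otimes I-I\otimes H,\,-H),\qquad E_2-E_1^2=\operatorname{diag}(I\otimes H^2-K^2\otimes I,\,H^2).
$$

By (4.1), $\Phi'=\operatorname{Tr}(Y^{2q}E_1)=\Gamma\bullet K-W\bullet H$, and

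$$
\Phi''=\operatorname{Tr}(Y^{2q}E_2)+\sum_{j=1}^{2q-1}\operatorname{Tr}(Y^jE_1Y^{2q-j}E_1).
$$

In an eigenbasis of $Y$, apply the identity

$$
\sum_{j=1}^{2q-1}x_1^jx_2^{2q-j}=\frac{(x_1+x_2)^2}2\sum_{i=0}^{q-1}x_1^{2i}x_2^{2(q-1-i)}-\frac{x_1^{2q}+x_2^{2q}}2 .
$$

It yields $\Phi''=\operatorname{Tr}(Y^{2q}(E_2-E_1^2))+2v=W\bullet H^2-\Gamma\bullet K^2+2v$. Adding the derivatives of the two logarithmic terms gives the formulas for $f'$ and $f''$. Lemma 2.3(i) gives $\sqrt{v_i}\le\|E_1\|_Y$, which proves the last claim. □

**Lemma 4.2.** *For admissible directions, $\frac18\omega^2\le f''\le\omega^2$ and $\|H\|_2+\|K\|_2\le2\omega$.*

*Proof.* Let $\bar B'$ be the upper right block of $Y_1$. Then

$$
(K\otimes I)\bar B=2\bar B'+(I\otimes H)\bar B+\bar BH .
$$

Multiply on the right by $R^{(q-1)/2}$ and take Frobenius norms. The squared norm of the left side is $\Gamma\bullet K^2$. The squared norms of the three terms on the right are, in order:

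- at most $4\operatorname{Tr}(Y_1^2Y^{2q-2})=4v_0\le2v$, because $v_0=v_{q-1}$ and $q\ge2$;
- equal to $(W-R^q)\bullet H^2$;
- equal to $\operatorname{Tr}(RHR^{q-1}H)$, which is at most $R^q\bullet H^2$ by Lemma 2.3(i) applied to $R^{1/2}$.

Hence $\Gamma\bullet K^2\le3(2v+W\bullet H^2)$. We also have $\Gamma\bullet K^2\le\frac76\|K\|_F^2$. Averaging these bounds with weights $\frac14$ and $\frac34$ gives $\Gamma\bullet K^2\le\frac78\omega^2$. The first claim now follows from Lemma 4.1.

The second claim is clear if $H=0$. Otherwise the point is balanced and $H=\sum_ih_i\bar B_i$ for some $h\ne0$. Let $\lambda:=\|H\|_2$, and let $u$ be a unit eigenvector of $H$ with eigenvalue $\pm\lambda$. The Cauchy–Schwarz inequality gives $\lambda^2\le\|h\|^2u^TRu$. By Jensen's inequality,

$$
\tfrac76\|h\|^2\ge h^T\Gamma h=R^{q-1}\bullet H^2\ge\lambda^2(u^TRu)^{q-1}\ge\frac{\lambda^{2q}}{\|h\|^{2q-2}} .
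$$

Consequently $\lambda^2\le\frac76\|h\|^2\le\frac75h^T\Gamma h=\frac75R^{q-1}\bullet H^2$.

Since $2^{-q}\le\kappa$, we have $x^{q-1}\le2(x^q+\kappa)$ for all $x\ge0$, as one sees by treating $x\ge\frac12$ and $x<\frac12$ separately. Thus $\lambda^2\le3(W\bullet H^2+\kappa\|H\|_F^2)$. One more application of the Cauchy–Schwarz inequality gives $\lambda+\|K\|_F\le2\omega$. □

**Lemma 4.3.** *For admissible directions, $|f'''|\le60q\,\omega^3$.*

*Proof.* Differentiating the first expression in (4.1) gives

$$
\Phi'''=\operatorname{Tr}(Y^{2q-1}Y_3)+3\sum_{i+j=2q-2}\operatorname{Tr}(Y^iY_1Y^jY_2)+2\sum_{i+j+l=2q-3}\operatorname{Tr}(Y^iY_1Y^jY_1Y^lY_1).\tag{4.2}
$$

Let $J:=\operatorname{diag}(|K|\otimes I+I\otimes|H|,\,|H|)$. The matrices $J$ and $G(s)$ are diagonal in a common orthonormal basis. A diagonal entry of $G(s)$ has the form $(1+sa)^{1/2}(1+sc)^{-1/2}$, and the corresponding entry of $J$ is $|a|+|c|$. Comparing the series of the logarithms shows that the Taylor coefficients of this entry are dominated in absolute value by those of $(1-s(|a|+|c|))^{-1/2}$. Hence

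$$
|G_1|\preceq\tfrac12J,\qquad|G_2|\preceq\tfrac34J^2,\qquad|G_3|\preceq\tfrac{15}8J^3 .
$$

Put $\tau:=\|J\|_2\|J\|_Y^2$. In the first two terms of (4.2), substitute $Y_1=G_1Y+YG_1$ together with

$$
Y_2=G_2Y+2G_1YG_1+YG_2,\qquad Y_3=G_3Y+3G_2YG_1+3G_1YG_2+YG_3 .
$$

We have $|\operatorname{Tr}(Y^{2q}G_3)|\le\frac{15}8\tau$. By Lemma 2.3, a trace containing $G_1$ and $G_2$ has absolute value at most $\frac38\tau$, and a trace containing three factors $G_1$ has absolute value at most $\frac18\tau$. It follows that $|\operatorname{Tr}(Y^{2q-1}Y_3)|\le6\tau$ and $|\operatorname{Tr}(Y^iY_1Y^jY_2)|\le2\tau$. So the first two terms of (4.2) contribute at most $12q\tau$.

In the last sum, we may restrict to triples with $l\ge i,j$ at the cost of a factor $3$. Then $i,j\le q-2$. Expanding only the first $Y_1$, we write the trace as

$$
\operatorname{Tr}\big(G_1(Y^{j+1}Y_1Y^{q-2-j})(Y^{q-1-i}Y_1Y^i)\big)+\operatorname{Tr}\big(G_1(Y^jY_1Y^{q-1-j})(Y^{q-2-i}Y_1Y^{i+1})\big).
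$$

Its absolute value is at most $\frac12\|J\|_2(\sqrt{v_{j+1}v_i}+\sqrt{v_jv_{i+1}})$. Since $(\sum_i\sqrt{v_i})^2\le qv$, the last term of (4.2) contributes at most $6q\|J\|_2v$.

Lemma 4.2 gives $\|J\|_2\le2\omega$, and $\|J\|_Y^2\le2\Gamma\bullet K^2+2W\bullet H^2$. Therefore

$$
|\Phi'''|\le2q\omega\,\big(28\|K\|_F^2+24W\bullet H^2+6v\big)\le56q\,\omega^3 .
$$

The logarithmic terms add at most $2|\operatorname{Tr}K^3|+2\kappa|\operatorname{Tr}H^3|\le4\omega^3$. □

We now add the Schur complement term. Its third derivative involves the trailing block of the direction, which its own Hessian does not control. The term $\alpha f$ supplies this control.

**Lemma 4.4.** *Let $\Delta$ be admissible, and put $\hat\lambda:=\|S^{-1/2}\Delta S\,S^{-1/2}\|_2$. Then $F''\ge0$, and with $\|\Delta\|:=\sqrt{F''}$ the following hold.*

(i) $\hat\lambda\le2\|\Delta\|$ *and* $\|K\|_F\le\sqrt{8/\alpha}\,\|\Delta\|$.

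(ii) $|F'''|\le4\|\Delta\|^3$ *and* $|F'|^2\le(\vartheta-2)\|\Delta\|^2$.

(iii) *If $\Delta S=0$, then $\|\Delta\|^2\le3q\alpha\|K\|_F^2$. If $\Delta M=0$, then $\|\Delta\|^2\le(\chi^2-2)\hat\lambda^2$.*

(iv) *At every subbalanced point,* $-\nabla_SF\succeq\frac1nS^{-1}$ *and* $-\nabla_SF\bullet S\le\vartheta-2$.

*Proof.* Write $S=UU^T$, where $U$ is block upper triangular with trailing block $Z^{1/2}$. Then

$$
U^{-1}\Delta S\,U^{-T}=\begin{pmatrix}H_0&H_1\\H_1^T&H\end{pmatrix},
$$

and this matrix has spectral norm $\hat\lambda$. Let $D$ be the same matrix with $H$ replaced by $0$. For $F_0:=-\log\det S+\log\det[S]$ we obtain

$$
F_0'=-\operatorname{Tr}H_0,\qquad F_0''=\|D\|_F^2,\qquad F_0'''=-2\operatorname{Tr}D^3-6\operatorname{Tr}(HH_1^TH_1).
$$

By Lemma 4.2, $F''\ge\|D\|_F^2+\alpha\omega^2/8$. Hence $\omega\le\sqrt{8/\alpha}\,\|\Delta\|=\|\Delta\|/(256q)$. Since $\hat\lambda\le\|D\|_F+2\omega$ and $\|K\|_F\le\omega$, this proves (i).

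Next, $|F_0'''|\le2\|D\|_F^3+6\omega F_0''$, while Lemmas 4.2 and 4.3 give $|f'''|\le480q\omega f''$. Thus

$$
|F'''|\le2\|\Delta\|^3+480q\omega\|\Delta\|^2\le4\|\Delta\|^3 .
$$

We have $\|\Gamma-I\|_F^2\le k$, $\operatorname{Tr}W\le\frac73k$ and $\kappa N=k$. So Lemma 4.1 and the Cauchy–Schwarz inequality give $|f'|^2\le5k\omega^2\le40kf''$. Together with $|F_0'|^2\le dF_0''$, this yields $|F'|^2\le(d+40\alpha k)F''$ and proves (ii).

If $\Delta S=0$, then $\|E_1\|_Y^2=\Gamma\bullet K^2$. By Lemma 4.1, $\omega^2\le(\frac73q+1)\|K\|_F^2\le3q\|K\|_F^2$. If $\Delta M=0$, then $\|E_1\|_Y^2=W\bullet H^2\le\frac73k\hat\lambda^2$, so $\omega^2\le7qk\hat\lambda^2$. In this case $F''\le(n+7\alpha qk)\hat\lambda^2\le(\chi^2-2)\hat\lambda^2$. This proves (iii).

The formulas for $F_0'$ and $f'$ hold for every $\Delta S\in\mathcal S^n$. They show that

$$
-\nabla_SF=U^{-T}\operatorname{diag}\big(I_d,\ \alpha(W+\kappa I)\big)U^{-1}.
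$$

Now (iv) follows from $\alpha\kappa\ge1/n$ and $\operatorname{Tr}W\le\frac73k$. □

### 4.1. Convergence analysis

Let $\mathcal G$ be the set of points of the domain that are subbalanced (for the auxiliary family) or balanced (for the main family). This set is closed relative to the domain, and at its points all directions of the family are admissible. Lemma 4.4, the derivatives of $-\log\sigma-\log\rho$, and the injectivity of $\tilde{\mathcal A}^T$ show that for $z\in\mathcal G$ the Hessian of $\Psi$ is positive definite and

$$
|\nabla^3\Psi(z)[h,h,h]|\le4\|h\|_z^3,\qquad\|\nabla\Psi(z)\|_z^*\le\sqrt\vartheta.\tag{4.3}
$$

They also show that $z+h$ lies in the domain whenever $\|h\|_z\le\frac1{10}$.

These facts are available only on $\mathcal G$, so we must prove that the steps stay there. Testing the gradient on directions that change only $M$, and using Lemma 4.4(iii), gives

$$
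\Big\|\Gamma-I+\frac t\alpha M^{1/2}\Lambda M^{1/2}\Big\|_F\le\sqrt{\frac{3q}\alpha}\;\delta(z,t)\qquad(z\in\mathcal G),\tag{4.4}
$$

where $\Lambda$ is read as $0$ for the main family.

At $(I,I/k)$ we have $\operatorname{Tr}R=1$, and hence $\operatorname{Tr}\Gamma\le1$. Since $\Lambda=\alpha k(I-\Gamma)$ with $\Gamma$ evaluated at this point,

$$
0\preceq\Lambda\preceq\alpha kI.\tag{4.5}
$$

As $\sqrt{3q/\alpha}<\frac16$, (4.4) shows for both families that *every $z\in\mathcal G$ with $\delta(z,t)\le1$ is an interior point of $\mathcal G$*.

**Lemma 4.5.** *Let $z\in\mathcal G$, $t\ge0$ and $\delta:=\delta(z,t)$.*

(i) *If $\delta\le\frac1{10}$, a full step gives a point $z^+\in\mathcal G$ with $\delta(z^+,t)\le\frac{25}8\delta^2\le\frac1{32}$.*

(ii) *If $\delta\le\frac1{32}$ and $t'\in\{(1-\theta)t,\ t/(1-\theta)\}$, then $\delta(z,t')\le\frac1{10}$.*

*Proof.* (i) The points $z_s:=z+s\Delta z$, $0\le s\le1$, lie in the domain. Let $\bar s\in[0,1]$ be maximal such that $z_s\in\mathcal G$ for all $s\le\bar s$.

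On $[0,\bar s]$, (4.3) gives $|\frac d{ds}\|\Delta z\|_{z_s}|\le2\|\Delta z\|_{z_s}^2$, whence $\|\Delta z\|_{z_s}\le\delta/(1-2s\delta)$. Lemma 2.4 then gives $|\frac d{ds}\log\|h\|_{z_s}|\le2\delta/(1-2s\delta)$ for every $h\ne0$. Therefore

$$
(1-2s\delta)\|h\|_z\le\|h\|_{z_s}\le(1-2s\delta)^{-1}\|h\|_z .
$$

With $g:=\nabla(\Psi+t\ell)$, we have

$$
g(z_s)=(1-s)g(z)+\int_0^s\big(\nabla^2\Psi(z_u)-\nabla^2\Psi(z)\big)\Delta z\,du .
$$

It follows that

$$
\delta(z_s,t)\le\frac{(1-s)\delta}{1-2s\delta}+\frac{2s^2\delta^2}{(1-2s\delta)^2}<1\qquad(0\le s\le\bar s).
$$

So $z_{\bar s}$ is interior to $\mathcal G$, which forces $\bar s=1$. Setting $s=1$ gives the stated bound.

(ii) Write $t'=ct$, so that $\nabla(\Psi+t'\ell)=c\nabla(\Psi+t\ell)+(1-c)\nabla\Psi$. By (4.3),

$$
\delta(z,t')\le\frac{\delta+\theta\sqrt\vartheta}{1-\theta}\le\frac{20}{19}\Big(\frac1{32}+\frac1{20}\Big)<\frac1{10}.\qquad\square
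$$

**Lemma 4.6.** *The algorithm is well defined and all iterates lie in $\mathcal G$. Steps 1–3 take $O(\sqrt\vartheta\log(1/\eta))$ full steps in total.*

*Proof.* Step 1 starts at a point of $\mathcal G$ with $\delta(I/k,1)=0$. By Lemma 4.5, the conditions $M\in\mathcal G$ and $\delta(M,t)\le\frac1{32}$ persist throughout its first loop, which has at most $\lceil2\theta^{-1}\log\chi\rceil$ passes.

Since the $B_i$ are orthonormal and $Z=I$, every $M\in\mathcal G$ satisfies

$$
\operatorname{Tr}M=\operatorname{Tr}R\le N+\operatorname{Tr}R^q\le N+\tfrac76k\le3n^2 .
$$

Lemma 4.4(i) and (4.5) then give $\|\Lambda\|_M^*\le\|M^{1/2}\Lambda M^{1/2}\|_F\le3n^2\alpha k\le\chi^2/20$. Once $t\le\chi^{-2}$, we therefore have $\delta(M,0)\le\frac1{32}+\frac1{20}<\frac1{10}$. By Lemma 4.5(i), $O(\log\log\chi)$ further steps produce $M^0$.

By (4.4), $\|\Gamma-I\|_F\le\sqrt{3q/\alpha}/\chi$ at $(I,M^0)$, so $z^0$ is balanced. Since $e=0$ at $z^0$, the derivative of $\Psi+\ell$ there in any direction is $\alpha(\Gamma-I)\bullet K$. Lemma 4.4(i) gives

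$$
\delta(z^0,1)\le\sqrt{8\alpha}\,\|\Gamma-I\|_F\le\sqrt{24q}/\chi\le\tfrac1{32}.
$$

Lemma 4.5 now applies throughout Step 2, which has at most $\lceil\theta^{-1}\log(1/\eta)\rceil$ passes. By quadratic convergence, Step 3 takes $O(\log\log(1/\eta))$ steps. □

It remains to check the output against $\mathcal A$ rather than $\tilde{\mathcal A}$. The argument does not require the problem with data $\tilde{\mathcal A}$ to be solvable.

**Lemma 4.7.** *The final triple $(X,y,S)$ is a $\chi^8\eta$-optimal solution of the normalized problem.*

*Proof.* At termination, $z\in\mathcal G$, $\mu\le\eta$ and $\delta(z,1/\mu)\le\eta$. Put $w:=(y,\sigma)$ and

$$
\mathbf S:=\operatorname{diag}(S,\sigma,\rho),\qquad\mathbf X:=\operatorname{diag}(X,\mu/\sigma,\pi),\qquad\mathbf X^0:=\operatorname{diag}(X^0,1,1).
$$

The matrix $\mathbf S$ is affine in $w$ and equals $I$ at $w^0:=(0,1)$. Lemma 4.4(iv) gives

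$$
\mathbf X\succeq\frac\mu n\mathbf S^{-1},\qquad\mathbf X\bullet\mathbf S\le\vartheta\mu,\qquad\mathbf X^0\succeq\frac1nI,\qquad\operatorname{Tr}\mathbf X^0\le\vartheta.\tag{4.6}
$$

In particular, $X,S\succ0$ and $X\bullet S\le\chi\eta$.

Let $\Delta\mathbf S$ be the change of $\mathbf S$ caused by a change $\Delta w$. By (3.7), and because $e=0$ at the starting point,

$$
e^T\Delta w=\ell(\Delta w)-\mathbf X\bullet\Delta\mathbf S=(\mathbf X^0-\mathbf X)\bullet\Delta\mathbf S.\tag{4.7}
$$

By the definition of $\delta$ and Lemma 4.4(iii),

$$
|e^T\Delta w|\le\mu\eta\chi\,\|\mathbf S^{-1/2}\Delta\mathbf S\,\mathbf S^{-1/2}\|_2.\tag{4.8}
$$

We first bound the size of the iterate. Take $\Delta w=w-w^0$, so that $\Delta\mathbf S=\mathbf S-I$. Since $\mu\|\mathbf S^{-1}\|_2\le n\operatorname{Tr}\mathbf X$, relations (4.6)–(4.8) yield

$$
\mathbf X^0\bullet\mathbf S+\operatorname{Tr}\mathbf X\le2\vartheta+\eta\chi(1+n\operatorname{Tr}\mathbf X)\le2\vartheta+\tfrac12+\tfrac12\operatorname{Tr}\mathbf X .
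$$

Hence $\operatorname{Tr}\mathbf X\le4\chi$ and $\operatorname{Tr}\mathbf S\le2n\chi$. From $\tilde{\mathcal A}^Ty=C-S-\sigma R_d^0$ and $\|R_d^0\|_F\le2n$, we get $\|y\|\le2(1+4n^2\chi)\le\chi^2/2$.

Moreover, $\|r_p^0\|\le1+2\vartheta\le2\chi$, and so $\|\Delta\mathbf S\|_2\le2\chi\|\Delta w\|$ for every $\Delta w$. Then (4.8) gives

$$
\|e\|\le\eta\chi\cdot4n\chi\cdot2\chi\le\chi^4\eta .
$$

We next bound $\sigma$ and $\pi$. Put $w^*:=(y^*,0)$, so that $\|w-w^*\|\le\chi^2$. By (3.2),

$$
\rho^*:=1-(r_p^0)^Ty^*\ge\tfrac12,\qquad
\beta^*:=\beta+R_d^0\bullet X^*=1+(I-C)\bullet(X^0-X^*)\ge\tfrac12 .
$$

The value of $\mathbf S$ at $w^*$ is $\operatorname{diag}(S^*+\mathcal E^Ty^*,0,\rho^*)$. Since $\tilde{\mathcal A}X^*=b-\mathcal EX^*$, the matrix $\mathbf X^*:=\operatorname{diag}(X^*,\beta^*,0)$ satisfies

$$
\ell(\Delta w)=\mathbf X^*\bullet\Delta\mathbf S-(\mathcal EX^*)^T\Delta y .
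$$

Insert this into the first equality of (4.7), take $\Delta w=w-w^*$, and use $X^*\bullet S^*=0$. The result is

$$
\beta^*\sigma+\rho^*\pi+X^*\bullet S+X\bullet S^*=\mathbf X\bullet\mathbf S+e^T(w-w^*)+(\mathcal EX^*)^Ty-(\mathcal EX)^Ty^* .
$$

All terms on the left are nonnegative. The right side is at most $(\chi+\chi^6+\chi/8+1)\eta\le2\chi^6\eta$. Hence $\sigma+\pi\le4\chi^6\eta$. Finally,

$$
\begin{aligned}
\|b-\mathcal AX\|&=\|\pi r_p^0-e_y-\mathcal EX\|\le(8\chi^7+\chi^4+4\chi)\eta\le\chi^8\eta,\\
\|C-\mathcal A^Ty-S\|_F&=\|\sigma R_d^0-\mathcal E^Ty\|_F\le(8n\chi^6+\chi^2)\eta\le\chi^8\eta.\qquad\square
\end{aligned}
$$

### 4.2. Iteration bound

Let $r$ be the slice rank of $\mathcal A$, so that $1\le r\le n$, and apply Lemma 3.1 with $\mathcal A'=\mathcal A$. Writing $\log_2^+x:=\max\{0,\log_2x\}$, we have

$$
q\le2+\log_2\frac nr+\log_2^+\frac rk,\qquad k\Big(\log_2^+\frac rk\Big)^2\le2r .
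$$

Together with (3.4), these inequalities give

$$
\vartheta=O(d+kq^2)=O\Big(r\log^2\frac{2n}r\Big).
$$

The Newton system has at most $m+1+k(k+1)/2$ unknowns. Its coefficients can be computed with polynomially many operations from the explicit formula (3.5). Since $\log(1/\eta)$ and $\log(1/\gamma)$ are $O(L)$, Lemmas 3.1, 4.6 and 4.7 prove our main result.

**Theorem 4.8.** *Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, with slice rank $r$. Suppose that (P) and (D) have an optimal solution with zero duality gap and $X^*+S^*\preceq\zeta I$, where $\zeta>0$ is given. Then, in exact real arithmetic, the algorithm returns an $\varepsilon$-optimal solution after $O(L)$ rounds of reduction and*

$$
O\Big(\sqrt r\,\log\frac{2n}r\;L\Big)
$$

*full Newton steps, where $L$ is defined in (1.1) and the implied constants are absolute. A round requires two symmetric eigenvalue decompositions, of orders $m$ and $n$. A Newton step requires the solution of one positive definite linear system of order $O(m+r^2)$.*

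**Remark 4.9.** The bound is stable under small perturbations of the constraints. The slice rank enters only through Lemma 3.1, so $r$ may be replaced by the least slice rank of a tuple within distance $\eta^5$ of the normalized constraints.

**Remark 4.10.** If $m<n(n+1)/2$, one may instead use the slice rank of an orthonormal basis $\mathcal A_\perp$ of the orthogonal complement of the $A_i$. Choose $\hat X$ with $\mathcal A\hat X=b$. The problem with data $(\mathcal A_\perp,\mathcal A_\perp C,\hat X)$ has an optimal solution of the form $(S^*,y',X^*)$. Solve it to accuracy $\varepsilon/(1+\|\mathcal A\|)$, exchange the two matrices, and choose $y$ by least squares. This gives an $\varepsilon$-optimal solution of (P) and (D), and $L$ increases by at most $\log2$.

## 5. Concluding remarks

Under the hypothesis of [12, Thm. 4.11], we have replaced the factor $n$ in the iteration bound by $\sqrt r\log(2n/r)$, where $r$ is the slice rank of the constraints. The algorithm finds the relevant structure by itself. Its bound recovers the orders $\sqrt n$ and $\sqrt m\log(2mn)$, and it improves on both when $r$ is sufficiently small compared with $m$ and $n$.

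For $A_i=e_ie_i^T$, $1\le i\le r$, and $C=I$, the slice rank is at most $r$ and the dual feasible set is a translated orthant of dimension $r$. Every self-concordant barrier for this set has parameter at least $r$ [10, Prop. 2.3.6]. A better barrier parameter alone therefore cannot reduce the factor $\sqrt r$ in general, although this is not a lower bound for all algorithms. Our constants are large, and we have not tried to reduce them. We leave open whether the factor $\log(2n/r)$ can be removed, and whether the smaller iteration count can be turned into a smaller total running time.
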